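\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\sets}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\GF}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LO}{\mathrm{LO}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{Optimal Size--Strength Trade-offs\\ for Classification Tree Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal classification trees are often learned by mixed-integer optimization, whose success depends on the size and the strength of the linear relaxation. For trees of fixed depth $d$ over $F$ binary features, the flow formulation of Aghaei, G\'omez, and Vayanos has size linear in $F$ and dominates its predecessors, while the recent formulation of Tu and Fan is exact and has size of order $F^d$. We ask how strong a relaxation of a given size can be. With $K$ classes, we show that the worst-case integrality gap of the flow formulation is $\min\{K,2^d\}$. For each $r=1,\dots,d$ we give a stronger formulation with $O(F^r)$ additional inequalities and gap at most $\min\{K,2^{d-r}\}$. We then prove unconditional lower bounds for arbitrary linear relaxations that accommodate sample weights, on datasets with only $F^\eps$ datapoints. Exact relaxations need $\Omega(F^d)$ inequalities, which is tight up to a constant factor. For binary classification, no relaxation of size $F^{d-\eps}$ has gap below $2-\eps$, so the best achievable gap drops from the trivial value $2$ to $1$ precisely at exponent $d$. For any number of classes, the guarantee of our linear-size formulation cannot be improved at size $F^{2-\eps}$.
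\end{abstract}

\section{Introduction}

\subsection{Motivation \& Related Work}

A classification tree sends each datapoint from the root to a leaf by testing one feature at each branching node, and predicts the class stored at that leaf. Shallow trees are easy to inspect, so there is much interest in finding the most accurate tree of a prescribed depth. Mixed-integer optimization (MIO) is a natural tool for this task, and a sizeable literature seeks formulations with better linear optimization (LO) relaxations. Throughout, $d$ is the depth, and $N$, $F$, and $K\ge2$ are the numbers of datapoints, binary features, and classes.

\paragraph{Compact Formulations.} Aghaei, G\'omez, and Vayanos \cite{AGV} model each correctly classified datapoint as a unit of flow through the tree. Their formulation has size $O(2^d(N+F+K))$. They prove that its relaxation is stronger than those of Bertsimas and Dunn \cite{BD} and Verwer and Zhang \cite{VZ} (their Theorem~1), and that their Benders' cuts define facets (their Theorem~2). Alston, Validi, and Hicks \cite{AVH} give further flow- and cut-based models, which also route each datapoint separately. Tu, Fan, and Wu \cite{TFW} add conflict inequalities for datapoints that the selected features cannot tell apart.

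\paragraph{Exact Formulations.} Another approach uses one variable for each sequence of tests along a path, as in the column generation method of Firat et al.\ \cite{Firat}. Organ, Kay{\i}\c{s}, and Khaniyev \cite{OKK} obtain an integral polyhedron in this way for depth two. Tu and Fan \cite{TF} do so for every depth, with about $2^{d-1}K^2F^d$ variables. Such results rest on the link between dynamic programming and LO developed by Martin, Rardin, and Campbell \cite{MRC}.

\paragraph{Lower Bounds on Formulation Size.} Yannakakis \cite{Yan} related the size of linear formulations to nonnegative matrix factorizations. Chan et al.\ \cite{CLRS} and Kothari, Meka, and Raghavendra \cite{KMR} bound the size of approximate formulations of constraint satisfaction problems. Pelleriti and Pokutta \cite{PP} recently proved bounds of the form $\exp(\Omega(n))$ for a fixed system of parity equations in $n$ variables, even for semidefinite formulations. These results do not determine the constant in the exponent, which for trees is the difference between, say, $F^{d/10}$ and $F^d$. Kwan, Sauermann, and Zhao \cite{KSZ} obtain a sharp exponent for exact formulations of a specially constructed low-dimensional polytope. For decision trees themselves, Koch, Strassle, and Tan \cite{KST} derive conditional hardness of learning from problems on sparse parities.

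\subsection{Discussion}

The dominance theorem of \cite{AGV} compares the flow relaxation with two particular competitors. It does not say how far its bound can be from the optimum, or whether some other formulation of the same size has a better guarantee. The formulation of \cite{TF} cannot be made stronger, but it is not known whether a much smaller one could be exact, or nearly so. Small datasets make this question especially pertinent. When $N\le F$, the convex hull in the variables of \cite{AGV} has dimension $O(F)$ for fixed $d$ and $K$, so counting dimensions does not rule out a description of linear size.

We therefore compare formulations with \emph{all} linear relaxations of a given size. To our knowledge, no such comparison has been made for classification trees.

\subsection{Proposed Approach \& Contributions}

Our contributions are the following, where $d$ and $K$ are fixed and $\eps>0$ is arbitrary.
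\begin{enumerate}[label=\emph{(\alph*)}]
\item We strengthen the flow formulation by tying the prediction at each leaf to the tests in the top $r$ levels of the tree. The result has size $O(N+F^r)$ and gap at most $\min\{K,2^{d-r}\}$ (Theorem~\ref{thm:upper}). Level $r=1$ has the same order of size as the flow formulation and is strictly stronger. When $K\ge2^d$, it halves the worst-case gap of every formulation that treats datapoints separately (Proposition~\ref{prop:flow}).
\item We prove that exact relaxations need $\Omega(F^d)$ inequalities, even with two classes and $N\le F^\eps$ (Theorem~\ref{thm:exact}). Thus level $d$ and the formulation of \cite{TF} have optimal size up to a constant factor.
\item We derive lower bounds for approximate relaxations from error-correcting codes (Theorem~\ref{thm:approx}). They show that no relaxation of size $F^{r+1-\eps}$ improves on the guarantee of level $r$. This holds for every $r$ when $K=2$, and for $r=1$ and $r=d-1$ when $K$ is arbitrary (Corollary~\ref{cor:tight}).
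\end{enumerate}

Section~\ref{sec:form} presents the formulations and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:gen} discusses generalizations. The proofs of Theorems~\ref{thm:exact} and~\ref{thm:approx} are in the electronic companion at the end of the paper.

\section{Strengthening the Flow Formulation}\label{sec:form}

In this section we define size and strength, introduce our formulations, and bound their gaps.

\subsection{Trees, Relaxations, and Gaps}

We follow the notation of \cite{AGV}. The dataset is $\{\bm x^i,y^i\}_{i\in\sets I}$, with $\bm x^i\in\{0,1\}^{\sets F}$ and $y^i\in\sets K$. The branching nodes are $\sets B=\{1,\dots,2^d-1\}$ and the leaves are $\sets L=\{2^d,\dots,2^{d+1}-1\}$. The root has depth $0$, and $\sets L(n)$ is the set of leaves in the subtree of node $n$. A tree $\tau=(\bm b,\bm w)$ selects one feature at each branching node ($b_{nf}=1$) and one class at each leaf ($w^\ell_k=1$). If node $n$ tests feature $f$, then datapoint $i$ moves from $n$ to $2n+x^i_f$.

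Let $g^i(\tau)\in\{0,1\}$ indicate that $\tau$ classifies $i$ correctly, and put
\[
\sets H=\{(\bm b,\bm w,\bm g):\ \tau=(\bm b,\bm w)\text{ is a tree},\ \bm 0\le\bm g\le\bm g(\tau)\}.
\]
For sample weights $\bm c\in\R^{\sets I}_+$, let $\OPT(\bm c)=\max_\tau\bm c^\top\bm g(\tau)$. A \emph{subsample} is a vector of $0$--$1$ weights. The next definition is the standard model of \cite{CLRS,BPZ}, applied to our problem.

\begin{definition}[Relaxation, Size, and Gap]\label{def:relax}
A \emph{relaxation} for a dataset consists of a polyhedron $\sets Q$, a point $\bm\pi_\tau\in\sets Q$ for each tree $\tau$, and an affine function $\varphi_{\bm c}$ for each $\bm c\in\R^{\sets I}_+$, such that
\[
\varphi_{\bm c}(\bm\pi_\tau)=\bm c^\top\bm g(\tau)\quad\text{for all $\bm c$ and $\tau$.}
\]
Its \emph{size} is the number of inequalities describing $\sets Q$. Variables and equations are not counted. With $\LO(\bm c)=\sup_{\sets Q}\varphi_{\bm c}$, its \emph{gap} is the least $\Gamma$ such that $\LO(\bm c)\le\Gamma\cdot\OPT(\bm c)$ for all $\bm c\in\R_+^{\sets I}$. It is \emph{exact} if its gap is $1$.
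\end{definition}

The polyhedron may depend on the features and labels in any way, and it need not be efficiently constructible. It must only serve all weightings of the data, such as those arising in cross-validation, bagging, or cost-sensitive learning. Some such requirement is unavoidable, because for a single $\bm c$ the one inequality $\bm c^\top\bm g\le\OPT(\bm c)$ is already exact. The definition covers the formulations of \cite{AGV,AVH}, the junction-tree formulation of \cite{TF}, and every extended formulation of $\conv(\sets H)$.

A tree that always predicts the heaviest class collects at least a $1/K$ fraction of the weight. Hence the constraints $\bm g\le\bm 1$ alone give gap at most $K$, which we call the \emph{trivial} gap.

\subsection{Problem Formulation}

In the flow formulation, the flow on an arc is the sum of the flows $z^i_\ell$ into the leaves below it. Its relaxation can thus be written, with all variables nonnegative, as
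\begin{subequations}\label{eq:flow}
\begin{align}
&\sum_{f\in\sets F}b_{nf}=1,\qquad \sum_{k\in\sets K}w^\ell_k=1 &&\forall n\in\sets B,\ \ell\in\sets L,\\
&\sum_{\ell\in\sets L(2n+e)}z^i_\ell\le\sum_{f:\,x^i_f=e}b_{nf} &&\forall i\in\sets I,\ n\in\sets B,\ e\in\{0,1\},\label{eq:route}\\
&z^i_\ell\le w^\ell_{y^i} &&\forall i\in\sets I,\ \ell\in\sets L,\label{eq:sink}\\
&g^i=\sum_{\ell\in\sets L}z^i_\ell &&\forall i\in\sets I.
\end{align}
\end{subequations}
The two constraints \eqref{eq:route} at the root imply $g^i\le1$.

For $S\subseteq\sets I$ let $S(f,e)=\{i\in S:x^i_f=e\}$. The sets of datapoints that can arrive at the nodes are given by $\sets S_1=\{\sets I\}$ and $\sets S_{2n+e}=\{S(f,e):S\in\sets S_n,\ f\in\sets F\}$. Fix $r\in\{0,\dots,d\}$. Let $\sets B_r$ be the set of nodes of depth less than $r$, and let $a_r(\ell)$ be the node of depth $r$ on the path to leaf $\ell$. We add three kinds of nonnegative variables. For $n$ of depth at most $r$, the variable $\lambda_{nS}$ indicates that $S$ is the set arriving at $n$. For $n\in\sets B_r$, the variable $\beta_{nSf}$ indicates that, in addition, $n$ tests $f$. Finally, $\omega_{\ell Sk}$ indicates that $S$ arrives at $a_r(\ell)$ and that $\ell$ predicts $k$. The \emph{level-$r$ relaxation} consists of \eqref{eq:flow}, the equation $\lambda_{1\sets I}=1$, and
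\begin{subequations}\label{eq:level}
\begin{align}
&\sum_{f}\beta_{nSf}=\lambda_{nS} &&\forall n\in\sets B_r,\ S\in\sets S_n,\label{eq:out}\\
&\sum_{(S,f):\,S(f,e)=S'}\beta_{nSf}=\lambda_{2n+e,S'} &&\forall n\in\sets B_r,\ e\in\{0,1\},\ S'\in\sets S_{2n+e},\label{eq:in}\\
&\sum_{k}\omega_{\ell Sk}=\lambda_{a_r(\ell),S} &&\forall\ell\in\sets L,\ S\in\sets S_{a_r(\ell)},\label{eq:label}\\
&\sum_S\beta_{nSf}=b_{nf},\qquad\sum_S\omega_{\ell Sk}=w^\ell_k &&\forall n\in\sets B_r,\ f\in\sets F,\ \ell\in\sets L,\ k\in\sets K,\label{eq:link}\\
&z^i_\ell\le\sum_{S\ni i}\omega_{\ell Sy^i} &&\forall i\in\sets I,\ \ell\in\sets L.\label{eq:newsink}
\end{align}
\end{subequations}
The objective is to maximize $\bm c^\top\bm g$. Constraints \eqref{eq:out} and \eqref{eq:in} pass sets of datapoints through the top $r$ levels. Constraints \eqref{eq:label} and \eqref{eq:newsink} make the classes in an arriving set compete for the prediction at each leaf. Let $\sets P_r$ be the projection of the level-$r$ relaxation onto $(\bm b,\bm w,\bm g)$. For $r=0$ we have $\omega_{\ell\sets Ik}=w^\ell_k$, so $\sets P_0$ is the flow relaxation of \cite{AGV}.

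\begin{theorem}\label{thm:upper}
The level-$r$ relaxation has size $O(2^d(N+F+KF^r))$ and gap at most $\min\{K,2^{d-r}\}$. Moreover,
\[
\conv(\sets H)=\sets P_d\subseteq\dots\subseteq\sets P_1\subseteq\sets P_0.
\]
\end{theorem}

\begin{proof}
A node of depth $j$ has $|\sets S_n|\le F^j$, which gives the size. A point of $\sets H$ extends to a feasible solution by giving $\bm\lambda,\bm\beta,\bm\omega$ their intended values, and setting $z^i_\ell=g^i$ at the leaf reached by $i$ and $z^i_\ell=0$ elsewhere. Thus $\conv(\sets H)\subseteq\sets P_r$.

To see that $\sets P_{r+1}\subseteq\sets P_r$, take a level-$(r+1)$ solution with prediction variables $\bm\omega'$. For a leaf $\ell$ with $a_r(\ell)=n$ and $a_{r+1}(\ell)=2n+e$, put
\[
\omega_{\ell Sk}=\sum_{f:\,\beta_{nSf}>0}\beta_{nSf}\,\frac{\omega'_{\ell,S(f,e),k}}{\lambda_{2n+e,S(f,e)}},
\]
and keep the other variables. Summing over $k$ gives $\lambda_{nS}$, by \eqref{eq:label} and \eqref{eq:out}. By \eqref{eq:in}, the terms with $S(f,e)=S'$, over all pairs $(S,f)$, add up to $\omega'_{\ell S'k}$. This gives \eqref{eq:link}. It also gives \eqref{eq:newsink}, because $i\in S(f,e)$ implies $i\in S$.

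Next, we round a level-$r$ solution to a random tree $\tau$, starting at the root. When $S$ arrives at $n\in\sets B_r$, test $f$ with probability $\beta_{nSf}/\lambda_{nS}$. By \eqref{eq:in} and induction, $S$ arrives at $n$ with probability $\lambda_{nS}$ for every $n$ of depth at most $r$. When $S$ arrives at a node $n$ of depth $r$, draw $\ell\in\sets L(n)$ uniformly, draw $k$ with probability $\omega_{\ell Sk}/\lambda_{nS}$, and predict $k$ at all leaves of $\sets L(n)$. The remaining tests are arbitrary. Then
\begin{equation}\label{eq:round}
\E\,g^i(\tau)=2^{r-d}\sum_{\ell\in\sets L}\sum_{S\ni i}\omega_{\ell Sy^i}\ge2^{r-d}g^i .
\end{equation}
So the gap is at most $2^{d-r}$. It is at most $K$ since $\bm g\le\bm 1$.

If $r=d$, then \eqref{eq:link} shows that the random tree has mean $(\bm b,\bm w)$, and \eqref{eq:round} gives $\E\,\bm g(\tau)\ge\bm g$. Multiplying each $g^i(\tau)$ by a suitable constant in $[0,1]$ expresses $(\bm b,\bm w,\bm g)$ as a mean of points of $\sets H$.
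\end{proof}

In particular, requiring $(\bm b,\bm w)$ to be binary turns each level into a valid MIO formulation. The exactness of level $d$ is the dynamic programming argument of \cite{MRC}, and is the counterpart in our variables of the convex hull theorem of \cite{TF}. What is new in Theorem~\ref{thm:upper} is the intermediate levels and their guarantees.

\begin{example}
The inclusion $\sets P_1\subseteq\sets P_0$ can be strict for every $d$ and $K$. Take two datapoints with feature vector $(0,1)$ and different labels. Let $b_{11}=b_{12}=1/2$, let $b_{n1}=1$ for $n>1$, and give both labels value $1/2$ at every leaf. By \eqref{eq:route}, only two leaves can receive flow. In $\sets P_0$, each datapoint can send $1/2$ to each of them, so $\bm g=(1,1)$ is feasible. At level $1$, constraints \eqref{eq:label} and \eqref{eq:newsink} give $z^1_\ell+z^2_\ell\le1/2$, so $g^1+g^2\le1$.
\end{example}

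Call a formulation \emph{separable} if its relaxation projects to $\{(\bm b,\bm w,\bm g):(\bm b,\bm w,g^i)\in\sets Q_i\ \forall i\}$ for some convex sets $\sets Q_i$. The flow formulation is separable, and it remains so after adding any valid inequalities that involve one datapoint each. The next result shows that the bound of Theorem~\ref{thm:upper} is tight for $r=0$, and that no separable formulation of any size does better.

\begin{proposition}\label{prop:flow}
Let $K'=\min\{K,2^d\}$ and $\eps>0$. There is a dataset with distinct feature vectors such that $\OPT(\bm 1)\le(1/K'+\eps)N$, while every separable formulation has $\LO(\bm 1)\ge N$.
\end{proposition}

\begin{proof}
Index the features by $\GF_2^h$ and the datapoints by its nonzero vectors, and let $x^i_f=\langle i,f\rangle$. Draw the labels independently and uniformly from $K'$ classes. By Hoeffding's inequality, a given tree is correct on more than $(1/K'+\eps)N$ datapoints with probability at most $\exp(-2\eps^2N)$. There are at most $(FK)^{2^d}$ trees and $N=F-1$, so suitable labels exist when $h$ is large.

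Set $b_{nf}=1/F$, and $w^\ell_k=1/K'$ for the $K'$ classes in use. Fix $i$ and draw all tests independently and uniformly. Half the entries of $\bm x^i$ are ones, so $i$ reaches a uniformly random leaf. Label that leaf $y^i$. Give each other leaf the label $k$ with probability $p_k$, where
\[
2^{-d}\,\mathbb I(k=y^i)+(1-2^{-d})\,p_k=1/K'.
\]
These are probabilities because $K'\le2^d$. The random tree has mean $(\bm b,\bm w)$ and always classifies $i$ correctly. Hence $(\bm b,\bm w,1)\in\sets Q_i$ for every $i$.
\end{proof}

For $d\ge2$, the conflict inequalities of \cite{TFW} do not remove this fractional point either. Such an inequality concerns datapoints that agree outside a set $\sets F'$ of features, and it is redundant when $\sum_{n\in\sets B}\sum_{f\in\sets F'}b_{nf}\ge1$. Here any two datapoints differ in $F/2$ features, so this sum is at least $(2^d-1)/2$. Thus, whenever $d\ge2$ and $K>2^{d-1}$, level $1$ has a strictly smaller worst-case gap than the formulations of \cite{AGV,AVH,TFW}.

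\begin{remark}
Constraint \eqref{eq:newsink} only lowers the capacity \eqref{eq:sink} of the arc from a leaf to the sink. With the variables other than $\bm z$ and $\bm g$ fixed, each datapoint still solves its own maximum flow problem. Every level therefore admits a Benders' decomposition as in \cite{AGV}.
\end{remark}

\begin{remark}
Indexing by sets merges paths that perform the same tests in different orders, as itemset methods do \cite{NF}. At a node reached by $j_0$ left and $j_1$ right branches, $|\sets S_n|\le(1+o(1))F^{j_0+j_1}/(j_0!\,j_1!)$ as $F\to\infty$. Summing over the nodes of depth $j$ gives at most $(1+o(1))\binom{2j}{j}F^j/j!$. So level $d$ has at most $(K+d+1+o(1))\,4^dF^d/d!$ new variables, compared with about $2^{d-1}K^2F^d$ in the unreduced formulation of \cite{TF}.
\end{remark}

\section{Optimality via Size Lower Bounds}\label{sec:lower}

We now compare the formulations of Section~\ref{sec:form} with all relaxations in the sense of Definition~\ref{def:relax}.

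\subsection{Exact Relaxations}

\begin{theorem}\label{thm:exact}
For all $d\ge1$ and $\eps>0$ there is $c_0>0$ with the following property. For every sufficiently large $F$, there is a dataset with $F$ features, two classes, and at most $F^\eps$ datapoints for which every exact relaxation has size at least $c_0F^d$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this shows that the worst-case size of a smallest extended formulation of $\conv(\sets H)$ is $\Theta(F^d)$, for fixed $d$ and $K$ and datasets with $N\le F$.

\begin{remark}
Tu and Fan \cite{TF} compress their model to $2^{d-1}F^{d-1}$ variables, and further, by optimizing over the lowest tests when computing the cost coefficients for a given objective. The compressed model assigns one value to trees of different accuracy, so it falls outside Definition~\ref{def:relax}. Theorem~\ref{thm:exact} shows that no reformulation within that definition achieves this saving.
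\end{remark}

\subsection{Approximate Relaxations}

One might hope that tolerating a moderate gap allows a much smaller exponent. The next theorem limits this possibility. Recall that the \emph{distance} of a linear code in $\GF_2^d$ is the least number of ones in a nonzero codeword.

\begin{theorem}\label{thm:approx}
Suppose that $\GF_2^d$ contains a linear code of dimension $\kappa$ and distance $\Delta$. Let $2\le K'\le2^\kappa$ and $0<\eps<1$. For every sufficiently large $F$, there is a dataset with $F$ features, $K'$ classes, and at most $F^\eps$ datapoints with the following property. For every relaxation of size at most $F^{\Delta-\eps}$, some subsample $\bm c$ of $T\ge1$ datapoints satisfies
\[
\OPT(\bm c)\le(1/K'+\eps)\,T\qquad\text{and}\qquad\LO(\bm c)\ge(1-\eps)\,T.
\]
\end{theorem}

In words, the relaxation reports almost perfect accuracy on a subsample where no tree does much better than guessing. Both theorems remain true when further classes are available, since predicting an absent class never helps.

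\begin{corollary}\label{cor:tight}
Let $1\le r\le d-1$ and $\eps>0$, and suppose that $K=2$, or $r=1$, or $r=d-1$. For every sufficiently large $F$, there is a dataset with $F$ features and at most $F^\eps$ datapoints on which every relaxation of size at most $F^{r+1-\eps}$ has gap at least $\min\{K,2^{d-r}\}-\eps$. For all other $K$ and $r$, the same holds with the bound $\min\{K,2^{d-1}/d^{r-1}\}-\eps$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:approx} with $K'=\min\{K,2^\kappa\}$ and a sufficiently small value in place of $\eps$. For $K=2$ or $r=d-1$, use the code $\{\bm 0,\bm 1\}$, which has $\kappa=1$ and $\Delta=d$. For $r=1$, use the even-weight code, which has $\kappa=d-1$ and $\Delta=2$. In general, Varshamov's bound gives a linear code of distance at least $r+1$ whenever $2^{d-\kappa}>\sum_{j<r}\binom{d-1}{j}$. The sum is at most $d^{r-1}$, so we can take $2^\kappa\ge2^{d-1}/d^{r-1}$. If this last quantity is at most $1$, there is nothing to prove.
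\end{proof}

For fixed $d$ and $K$ and datasets with $N\le F$, the results are summarized below. The last column gives the size needed to lower the guarantee by any positive constant.
\begin{center}
\begin{tabular}{lccc}
\hline
Formulation & Size & Worst-case gap & Size needed to improve\\
\hline
Flow \cite{AGV} & $O(F)$ & $\min\{K,2^d\}$ & $O(F)$ suffices if $K>2^{d-1}$\\
Level $1$ ($d\ge2$) & $O(F)$ & $\min\{K,2^{d-1}\}$ & at least $F^{2-o(1)}$\\
Level $d-1$ ($d\ge2$) & $O(F^{d-1})$ & $2$ & $F^{d-o(1)}$\\
Level $d$ & $O(F^d)$, optimal & $1$ & --\\
\hline
\end{tabular}
\end{center}

\section{Generalizations}\label{sec:gen}

The lower bounds extend directly to several common variants of the problem.

\paragraph{Imbalanced Decision Trees.} Every tree of depth at most $d$ makes the same predictions as some balanced tree of depth $d$. Allowing such trees leaves $\OPT$ unchanged, and a relaxation for them is also a relaxation for balanced trees. Theorems~\ref{thm:exact} and~\ref{thm:approx} thus apply to the imbalanced models of \cite{AGV,AVH,TF} with zero regularization.

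\paragraph{Misclassification Loss.} Take $\Delta=d$ and $K'=2$ in Theorem~\ref{thm:approx}. The relaxation certifies at most $\eps T$ errors, while every tree makes at least $(1/2-\eps)T$. Hence, for any fixed exponent below $d$, relaxations of that size cannot approximate the minimum number of errors within any constant factor.

\paragraph{Cutting Planes.} Let $d\ge2$ and $K=2$. On the datasets of Theorem~\ref{thm:approx}, the flow relaxation has size $O(F)$ and implies all the Benders' cuts of \cite{AGV}. Adding any fixed pool of $F^{d-\eps}$ valid inequalities, even facet-defining ones or ones in new variables, therefore leaves a worst-case gap of $2-o(1)$.

\section{Conclusion}

We gave a sequence of formulations leading from the flow formulation to the convex hull, and compared them with all linear relaxations of a given size. The worst-case size of exact relaxations is $\Theta(F^d)$. The best gap at each non-integer size exponent above one is now known for binary classification at every depth, and for any number of classes at depth at most three. For $K\ge3$ and $2\le r\le d-2$ our bounds need not match, and we leave this range open. Our results are asymptotic in $F$ and concern worst-case data. We have not tested the intermediate levels computationally.

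\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}{\Large\bf E-Companion}\end{center}

\section{Common Tools}\label{ec:tools}

We write $[m]=\{1,\dots,m\}$. Expectations are over uniform distributions unless stated otherwise.

\paragraph{Factorization.} We use the easy direction of Yannakakis' theorem \cite{Yan,BPZ}.

\begin{lemma}\label{lem:factor}
A relaxation of size $\sigma$ yields nonnegative functions $u_0,\dots,u_\sigma$ on trees with the following property. Whenever $\LO(\bm c)\le V$, there are $v_0,\dots,v_\sigma\ge0$ such that $V-\bm c^\top\bm g(\tau)=\sum_{l=0}^\sigma u_l(\tau)v_l$ for all $\tau$.
\end{lemma}

\begin{proof}
By Farkas' lemma, $V-\varphi_{\bm c}$ agrees on $\sets Q$ with a nonnegative combination of the constant $1$ and the slacks of the $\sigma$ inequalities. Let $u_0=1$, and let $u_l(\tau)$ be the $l$th slack at $\bm\pi_\tau$.
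\end{proof}

\paragraph{Hypercontractivity.} If $\Pi$ is a multilinear polynomial of degree at most $M$ in independent uniform signs and $p\ge2$, then $\|\Pi\|_p\le(p-1)^{M/2}\|\Pi\|_2$ \cite[Theorem~9.21]{OD}. We use the weaker form
\begin{equation}\label{eq:hyper}
\|\Pi\|_p\le p^{M/2}\|\Pi\|_2 .
\end{equation}

\paragraph{Features and Special Trees.} Both proofs use a constant $m$ and a growing integer $q$ with $dq^m\le F$. Let $\sets A=[d]\times[m]$ be the set of \emph{positions}. For $\xi\in[q]^{\sets A}$, let $\xi_j$ be its restriction to $\{j\}\times[m]$. The features are the $dq^m$ pairs $(j,\xi_j)$, and those with first entry $j$ form \emph{group} $j$. To reach exactly $F$ features we add copies of an existing one. Copies do not change $\OPT$, so we ignore them.

Given a map $\psi$ from $\GF_2^d$ to the classes, $\tau_\xi$ denotes the tree that tests $(j,\xi_j)$ at all nodes of depth $j-1$ and predicts $\psi(\bm e)$ after the outcomes $\bm e$. There are $q^{dm}$ such trees. Each datapoint will depend on only a few positions, which keeps the datasets small.

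\section{Proof of Theorem~\ref{thm:exact}}

The proof has two steps. We first bound the length of any nonnegative factorization of an explicit matrix. We then realize its entries as slacks of valid inequalities for a small dataset.

Fix an integer $m>2/\eps$, and let $M=dm$ and $q=\lfloor(F/d)^{1/m}\rfloor$. Call the elements of $\sets A\times[q]$ \emph{cells}. We identify $\xi$ with the set of $M$ cells $\{(a,\xi_a):a\in\sets A\}$, and likewise each $\xi_j$ with a set of $m$ cells. Let $\eta$ range over all sets of cells.

\subsection{A Factorization Bound}

The matrix below is a submatrix of the one used in \cite{FMPTW}. Fourier-analytic bounds for such matrices go back to \cite{CLRS,LRS}, and \cite[Section~1.5]{PP} describes a related argument for the spanning tree polytope. We avoid logarithmic losses by weighting each term by its mean.

\begin{lemma}\label{lem:rank}
Suppose that $(|\xi\cap\eta|-1)^2=\sum_{l=0}^\sigma u_l(\xi)v_l(\eta)$ for all $\xi,\eta$, with $u_l,v_l\ge0$. Then $\sigma+1\ge c_Mq^M$, where $c_M>0$ depends only on $M$.
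\end{lemma}

\begin{proof}
Discard zero terms and rescale so that $\max v_l=1$. Then $u_l\le M^2$. Put
\[
\alpha_l=\E\,v_l(\eta),\qquad\hat v_l(U)=\E\big[v_l(\eta)(-1)^{|U\cap\eta|}\big],\qquad\delta=2^{-M-1}M^{-2}.
\]
Call a set $U$ of cells \emph{heavy for $l$} if it has at most one cell in each position and $|\hat v_l(U)|>\delta\alpha_l$.

Let $\Pi$ be the part of the Fourier expansion of $v_l$ of degree at most $M$, and let $p=2M$. H\"older's inequality, the bounds $0\le v_l\le1$, and \eqref{eq:hyper} give
\[
\|\Pi\|_2^2=\E[v_l\Pi]\le\alpha_l^{1-1/p}p^{M/2}\|\Pi\|_2 .
\]
Hence $\sum_{|U|\le M}\hat v_l(U)^2\le p^M\alpha_l^{2-1/M}$. So at most $C\alpha_l^{-1/M}$ sets are heavy for $l$, where $C=p^M\delta^{-2}$.

Say that $l$ \emph{covers} $\xi$ if every cell of $\xi$ lies in some set that is heavy for $l$. Each heavy set supplies at most one cell per position, so
\begin{equation}\label{eq:cover}
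|\{\xi:l\text{ covers }\xi\}|\le C^M/\alpha_l .
\end{equation}

Fix $\xi$. For $Z\subseteq\xi$, define
\[
\mu_l(Z)=\E[v_l(\eta)\mid\xi\cap\eta=Z]=\sum_{U\subseteq\xi}\hat v_l(U)(-1)^{|U\cap Z|}.
\]
The conditioning event has probability $2^{-M}$, so always $\mu_l(\emptyset)\le2^M\alpha_l$. Now suppose that $u_l(\xi)>0$ and that $l$ does not cover $\xi$. Let $o\in\xi$ be a cell lying in no heavy set. The matrix vanishes when $\xi\cap\eta=\{o\}$, so $\mu_l(\{o\})=0$. Therefore
\[
\mu_l(\emptyset)=\mu_l(\emptyset)-\mu_l(\{o\})=2\sum_{U\subseteq\xi:\,o\in U}\hat v_l(U)\le2^M\delta\alpha_l .
\]
The matrix equals $1$ when $\xi\cap\eta=\emptyset$. Combining the two bounds on $\mu_l(\emptyset)$ gives
\[
1=\sum_lu_l(\xi)\mu_l(\emptyset)\le2^M\delta\sum_lu_l(\xi)\alpha_l+2^MM^2\sum_{l\text{ covers }\xi}\alpha_l .
\]
Since $\sum_lu_l(\xi)\alpha_l=\E(|\xi\cap\eta|-1)^2\le M^2$, the first term on the right is at most $1/2$. Summing over $\xi$ and using \eqref{eq:cover} yields $q^M/2\le2^MM^2C^M(\sigma+1)$.
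\end{proof}

\subsection{The Dataset}

For each set $U$ of at most two cells and each $\bm e\in\GF_2^d$, let $\bm x^{U,\bm e}$ take the value $e_j+|U\cap\xi_j|\bmod2$ on feature $(j,\xi_j)$. Include each such vector twice, once with label $0$ and once with label $1$. Then $N\le2^{d+1}(1+Mq)^2=O(F^{2/m})$, which is at most $F^\eps$ for large $F$.

Write $\tau(\bm x)\in\{0,1\}$ for the prediction of $\tau$ at $\bm x$, and $|\bm e|$ for the number of ones in $\bm e$. Define
\[
\Phi_U(\tau)=2^{-d}\sum_{\bm e\in\GF_2^d}(-1)^{|\bm e|+\tau(\bm x^{U,\bm e})}\in[-1,1].
\]
With $\psi(\bm e)=|\bm e|\bmod2$, the special trees satisfy $\Phi_U(\tau_\xi)=(-1)^{|U\cap\xi|}$. A general tree may test different features at nodes of the same depth. The next lemma deals with this.

\begin{lemma}\label{lem:avg}
If $\Phi_\emptyset(\tau)=1$, then there are $\xi^\ell\in[q]^{\sets A}$, $\ell\in\sets L$, such that $\Phi_U(\tau)=2^{-d}\sum_{\ell\in\sets L}(-1)^{|U\cap\xi^\ell|}$ for all $U$ with $|U|\le2$.
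\end{lemma}

\begin{proof}
By assumption, $\tau(\bm x^{\emptyset,\bm e})=|\bm e|\bmod2$ for all $\bm e$. The path of $\bm x^{\emptyset,\bm e}$ tests a feature of every group $j$, since otherwise flipping $e_j$ would not change the prediction. It has length $d$, so it tests each group exactly once, and its leaf determines $\bm e$. The $2^d$ vectors $\bm x^{\emptyset,\bm e}$ therefore reach all $2^d$ leaves.

Consequently, the path to any leaf $\ell$ tests one feature $(j,\xi^\ell_j)$ of each group, with some outcome $e^\ell_j$, and $\ell$ predicts $|\bm e^\ell|\bmod2$. For given $U$, the vector $\bm x^{U,\bm e}$ reaches $\ell$ if and only if $e_j\equiv e_j^\ell+|U\cap\xi^\ell_j|\pmod2$ for all $j$. Exactly one $\bm e$ satisfies this, and its term in the sum defining $\Phi_U(\tau)$ is $(-1)^{|U\cap\xi^\ell|}$.
\end{proof}

Fix $\eta$. Since $|\xi\cap\eta|=\sum_{o\in\eta}\big(1-(-1)^{|\{o\}\cap\xi|}\big)/2$, there are real numbers $A_U(\eta)$ such that
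\[
(|\xi\cap\eta|-1)^2=\sum_{|U|\le2}A_U(\eta)(-1)^{|U\cap\xi|}\qquad\text{for all }\xi .
\]
For a constant $L>0$, put
\[
\Psi_\eta(\tau)=\sum_{|U|\le2}A_U(\eta)\Phi_U(\tau)+L\big(1-\Phi_\emptyset(\tau)\big).
\]
If $\Phi_\emptyset(\tau)=1$, then $\Psi_\eta(\tau)$ is an average of squares by Lemma~\ref{lem:avg}. There are finitely many other trees, so for large $L$ we have $\Psi_\eta(\tau)\ge0$ for every tree. Also, $\Psi_\eta(\tau_\xi)=(|\xi\cap\eta|-1)^2$.

Let $i_0$ and $i_1$ be the copies of a vector $\bm x$ with labels $0$ and $1$. Then
\[
(-1)^{\tau(\bm x)}=1-2g^{i_1}(\tau),\qquad-(-1)^{\tau(\bm x)}=1-2g^{i_0}(\tau).
\]
Using the first identity for positive coefficients and the second for negative ones, we can write $\Psi_\eta(\tau)=V_\eta-\bm c_\eta^\top\bm g(\tau)$ with $\bm c_\eta\ge\bm 0$. An exact relaxation has $\LO(\bm c_\eta)=\OPT(\bm c_\eta)\le V_\eta$. If its size is $\sigma$, then Lemma~\ref{lem:factor}, applied to the trees $\tau_\xi$, gives a factorization as in Lemma~\ref{lem:rank}. Thus $\sigma+1\ge c_Mq^{dm}=\Omega(F^d)$. \qed

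\section{Proof of Theorem~\ref{thm:approx}}

The proof has four steps. We first build a labeled system of parity functions of constant size, together with a signed density under which all its labels are predicted correctly. Next, we embed many copies of the system in one dataset. We then show that the density is almost nonnegative against every term of a factorization. Finally, we count terms. This plan follows \cite{CLRS,KMR}. The sharp exponent comes from two features of the construction: the density stays nonnegative on almost $\Delta m$ positions, and fixing one position costs almost a full factor $q$.

\paragraph{Constants.} Let $\gamma=\eps/(4d)$, let $p\ge4d/\gamma^2$ be an even integer, and let $C=\lceil2^d/\eps^2\rceil$. For an integer $m$ put $s=\lfloor\sqrt m\rfloor$ and $\rho=d(1-\gamma/d)^s$. Let $H_2$ be the binary entropy function. Since $\rho$ decays exponentially in $\sqrt m$, we can fix $m\ge\max\{4,2d\}$ such that
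\begin{equation}\label{eq:const}
pds/m\le\eps/2,\qquad\rho\le1/2,\qquad CmH_2(\rho)<1 .
\end{equation}
Set $h=\binom ms$, $T=Cmh$, and $R=\lfloor\rho T\rfloor$. We have $R\ge1$, because $\rho\ge2^{-s}$ and $h\ge2^s$. None of these constants depends on $F$.

\subsection{A Parity System and a Signed Density}

Let $E_1,\dots,E_T$ list the $s$-element subsets of $[m]$, each equally often. Choose $\theta_1,\dots,\theta_T\in\GF_2^h$ so that any $R+1$ of them are linearly independent. This can be done greedily: each new vector must avoid the sums of at most $R$ earlier ones, and by \eqref{eq:const} these number at most $\sum_{j\le R}\binom Tj\le2^{H_2(\rho)T}<2^h$. For $\zeta\in(\GF_2^h)^{\sets A}$, define $X_t(\zeta)\in\GF_2^d$ by
\[
X_t(\zeta)_j=\sum_{a\in\{j\}\times E_t}\langle\theta_t,\zeta_a\rangle .
\]

\paragraph{Labels.} Identify the $K'$ classes with a subset $\sets K'$ of $\GF_2^\kappa$. Consider an auxiliary dataset with $T$ datapoints whose feature columns are all the vectors $(X_t(\zeta)_j)_{t\in[T]}$, as $j$ and $\zeta$ vary. There are at most $d2^{hm}$ such columns. The number of trees on this dataset is thus at most
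\[
(d\,2^{hm}K')^{2^d}\le2^{2^{d+1}hm}<\exp(2\eps^2T).
\]
By Hoeffding's inequality and a union bound over uniformly random labels, we can fix $y_1,\dots,y_T\in\sets K'$ such that
\begin{equation}\label{eq:sound}
\text{every tree is correct on at most $(1/K'+\eps)T$ auxiliary datapoints.}
\end{equation}

\paragraph{The Density.} The following construction adapts those of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}. Let $G\in\GF_2^{\kappa\times d}$ generate the code. For $\nu=(\nu_1,\dots,\nu_T)\in(\GF_2^\kappa)^T$, let $|\nu|$ be the number of nonzero $\nu_t$, and define
\[
\chi_\nu(\zeta)=(-1)^{\sum_t\langle\nu_t,\,GX_t(\zeta)+y_t\rangle},\qquad
\sets A(\nu)=\bigcup_{t}\supp(G^\top\nu_t)\times E_t .
\]
Up to sign, $\chi_\nu$ is a product over the positions $a$ of the characters $(-1)^{\langle\theta(a),\zeta_a\rangle}$. Here $\theta(a)$ is the sum of those $\theta_t$ for which $a\in\supp(G^\top\nu_t)\times E_t$. If $|\nu|\le R+1$, linear independence shows that $\theta(a)\ne0$ exactly when $a\in\sets A(\nu)$. In particular, $\E\chi_\nu=0$ whenever $1\le|\nu|\le R+1$. For $J\subseteq\sets A$, set
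\[
D=\sum_{|\nu|\le R}\chi_\nu,\qquad D_J=\sum_{|\nu|\le R,\ \sets A(\nu)\subseteq J}\chi_\nu .
\]
Let $W$ be the number of terms in $D$. It is a constant, and $|D|\le W$.

\begin{lemma}\label{lem:density}
\emph{(i)} For every $t$ and every $\phi:\GF_2^\kappa\to\R$, we have $\E[D(\zeta)\,\phi(GX_t(\zeta))]=\phi(y_t)$.

\noindent\emph{(ii)} If $|J|\le(\Delta-\gamma)m$, then $D_J\ge0$ everywhere.
\end{lemma}

\begin{proof}
(i) By linearity, it suffices to treat $\phi(y)=(-1)^{\langle\nu'_t,\,y+y_t\rangle}$ for $\nu_t'\in\GF_2^\kappa$, since these functions form a basis. Then $\phi(GX_t(\zeta))=\chi_{\nu'}(\zeta)$, where $\nu'$ is zero outside coordinate $t$. We have $\E[D\chi_{\nu'}]=\sum_{|\nu|\le R}\E\chi_{\nu+\nu'}$. Only the term $\nu=\nu'$ is nonzero, and it is present because $R\ge1$. So the sum is $1=\phi(y_t)$.

(ii) Let $J_j=\{o\in[m]:(j,o)\in J\}$, and call $j$ \emph{light} if $|J_j|\le(1-\gamma/d)m$. Fewer than $\Delta$ indices fail to be light, since otherwise $|J|>\Delta(1-\gamma/d)m\ge(\Delta-\gamma)m$.

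The set $\sets V_t=\{\nu_t:\supp(G^\top\nu_t)\times E_t\subseteq J\}$ is a subspace of $\GF_2^\kappa$. A nonzero codeword has at least $\Delta$ ones, so $\sets V_t\ne\{0\}$ implies that $E_t\subseteq J_j$ for some light $j$. For each light $j$, this holds for at most a fraction $(1-\gamma/d)^s$ of the indices $t$. So at most $\rho T$, and hence at most $R$, of the subspaces $\sets V_t$ are nonzero. Every $\nu\in\prod_t\sets V_t$ therefore has $|\nu|\le R$, and
\[
D_J(\zeta)=\prod_{t}\ \sum_{\nu_t\in\sets V_t}(-1)^{\langle\nu_t,\,GX_t(\zeta)+y_t\rangle}.
\]
Each factor is a character sum over a subspace, so it equals $0$ or $|\sets V_t|$.
\end{proof}

\subsection{The Dataset}

Let $q$ be the largest power of two with $dq^m\le F$, so that $q^m=\Theta(F)$. Take $F$ large enough that $q\ge\max\{2^h,p\}$ and that $\delta:=\sqrt p\,q^{-\gamma/4}$ is at most $1$. Identify $[q]$ with $\GF_q$, and fix an $\GF_2$-linear map from $\GF_q$ onto $\GF_2^h$.

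Let $\sets T$ be the set of the $q^p$ polynomials over $\GF_q$ of degree less than $p$. Composing with the fixed map, we view each one as a \emph{table} $[q]\to\GF_2^h$. By interpolation, any $p$ distinct entries of a uniformly random table are independent and uniform. For $\xi\in[q]^{\sets A}$ and $\eta\in\sets T^{\sets A}$, put
\[
\zeta(\xi,\eta)=(\eta_a(\xi_a))_{a\in\sets A}.
\]
For each fixed $\xi$ and uniform $\eta$, this vector is uniform on $(\GF_2^h)^{\sets A}$.

The dataset has one datapoint for each $t\in[T]$ and each choice of tables $(\eta_a)_{a\in[d]\times E_t}$. Its label is $y_t$, and its value on feature $(j,\xi_j)$ is
\[
\sum_{a\in\{j\}\times E_t}\langle\theta_t,\eta_a(\xi_a)\rangle .
\]
By \eqref{eq:const}, $N=Tq^{pds}\le TF^{\eps/2}\le F^\eps$ for large $F$.

Each $\eta\in\sets T^{\sets A}$ selects, by restriction, one datapoint for each $t$. Let $\bm c_\eta$ be this subsample. On it, feature $(j,\xi_j)$ has the column $(X_t(\zeta(\xi,\eta))_j)_{t\in[T]}$, which is a column of the auxiliary dataset. So \eqref{eq:sound} gives
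\begin{equation}\label{eq:opt}
\OPT(\bm c_\eta)\le(1/K'+\eps)T\qquad\text{for every }\eta .
\end{equation}

\subsection{Testing the Density against One Term}

We use the density-restoring partition of \cite{GLMWZ,GPW} and include its short proof. Measures of sets are uniform probabilities.

\begin{lemma}\label{lem:part}
Let $\Omega$ be a finite set, $\sets X\subseteq\Omega^{\sets A}$, $\Lambda>1$, and $j_0>0$. Then $\sets X$ can be partitioned into an exceptional part of measure at most $\Lambda^{-j_0}$ and regular parts with the following property. The elements of a regular part agree on a set $J$ of fewer than $j_0$ positions, and for each $S\subseteq\sets A\setminus J$, a uniform element of the part takes any given value on $S$ with probability at most $(\Lambda/|\Omega|)^{|S|}$.
\end{lemma}

\begin{proof}
Let $\sets Z$ be the set of elements not yet assigned, and suppose its measure exceeds $\Lambda^{-j_0}$. Choose an inclusion-maximal $J$ such that some value on $J$ is taken by at least a fraction $(\Lambda/|\Omega|)^{|J|}$ of $\sets Z$. The empty set qualifies, so $J$ exists. The elements taking this value form the next part, and maximality gives the bound for every $S$. The part has measure greater than $\Lambda^{-j_0}(\Lambda/|\Omega|)^{|J|}$ and at most $|\Omega|^{-|J|}$, so $|J|<j_0$. Repeat until the remainder has measure at most $\Lambda^{-j_0}$.
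\end{proof}

\begin{lemma}\label{lem:rect}
For all $u:[q]^{\sets A}\to[0,1]$ and $v:\sets T^{\sets A}\to[0,1]$, and independent uniform $\xi$ and $\eta$,
\[
\E\big[u(\xi)v(\eta)D(\zeta(\xi,\eta))\big]\ge-W\delta\,\E[u(\xi)v(\eta)]-2Wq^{-(\Delta-3\eps/4)m}.
\]
\end{lemma}

\begin{proof}
A $[0,1]$-valued function is an average of indicator functions. So we may assume that $u$ and $v$ are the indicators of sets $\sets X$ and $\sets Y$.

Apply Lemma~\ref{lem:part} to $\sets X$ with $\Lambda=q^{1-\gamma}$ and $j_0=(\Delta-2\gamma)m$, and to $\sets Y$ with $\Lambda=q^{\gamma p/4}$ and $j_0=\gamma m$. We have $(1-\gamma)(\Delta-2\gamma)\ge\Delta-3d\gamma=\Delta-3\eps/4$ and $\gamma^2p/4\ge d\ge\Delta$. Both exceptional parts thus have measure at most $q^{-(\Delta-3\eps/4)m}$. Since $|D|\le W$, they account for the last term of the inequality.

It remains to show that $D(\zeta(\xi,\eta))$ has mean at least $-W\delta$ on each product $\sets X'\times\sets Y'$ of regular parts. Let $J'$ and $J''$ be the fixed positions of $\sets X'$ and $\sets Y'$, and let $J=J'\cup J''$. Then $|J|\le(\Delta-\gamma)m$, so $D_J\ge0$ by Lemma~\ref{lem:density}(ii). It is therefore enough to show that each term $\chi_\nu$ of $D-D_J$ has mean at most $\delta$ in absolute value. We use a moment argument of the kind used for two-source extractors \cite{Raz}.

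Let $S=\sets A(\nu)\setminus J$, which is nonempty. On $\sets X'\times\sets Y'$, the factor of $\chi_\nu$ at a position of $J'$ depends only on $\eta$, and the factor at a position of $J''$ depends only on $\xi$. Hence
\[
\chi_\nu(\zeta(\xi,\eta))=\alpha(\xi)\,\alpha'(\eta)\prod_{a\in S}\chi_a(\eta_a(\xi_a)),
\]
where $\alpha$ and $\alpha'$ take values $\pm1$ and each $\chi_a$ is a nonconstant character of $\GF_2^h$. Averaging over $\xi\in\sets X'$ gives $\alpha'(\eta)\Pi(\eta_S)$, where
\[
\Pi(\eta_S)=\sum_{o\in[q]^S}A_o\prod_{a\in S}\chi_a(\eta_a(o_a)),\qquad A_o=\E_{\xi\in\sets X'}\big[\alpha(\xi)\,\mathbb I(\xi_S=o)\big].
\]
Regularity of $\sets X'$ gives $|A_o|\le q^{-\gamma|S|}$. Since also $\sum_o|A_o|\le1$, we get $\sum_oA_o^2\le q^{-\gamma|S|}$.

The function $\Pi$ is a multilinear polynomial of degree at most $|S|$ in the signs $\chi_a(\eta_a(\cdot))$. Each monomial of $\Pi^p$ involves at most $p$ entries of each table. So for uniform $\eta_S\in\sets T^S$, the moment $\E\,\Pi^p$ is the same as for fully independent signs. As $p$ is even, \eqref{eq:hyper} gives
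\[
(\E\,\Pi^p)^{1/p}\le p^{|S|/2}q^{-\gamma|S|/2}.
\]
By regularity of $\sets Y'$, the distribution of $\eta_S$ for $\eta\in\sets Y'$ is pointwise at most $q^{\gamma p|S|/4}$ times the uniform one. Thus
\[
\E_{\eta\in\sets Y'}|\Pi|\le\big(\E_{\eta\in\sets Y'}\Pi^p\big)^{1/p}\le q^{\gamma|S|/4}\,p^{|S|/2}\,q^{-\gamma|S|/2}=\delta^{|S|}\le\delta .\qedhere
\]
\end{proof}

\subsection{Counting Terms}

Let $\psi_0:\GF_2^\kappa\to\sets K'$ be any map that is the identity on $\sets K'$. Define the special trees $\tau_\xi$ of Section~\ref{ec:tools} with $\psi(\bm e)=\psi_0(G\bm e)$. On the $t$th datapoint of the subsample $\bm c_\eta$, the tree $\tau_\xi$ predicts $\psi_0(GX_t(\zeta(\xi,\eta)))$.

Suppose that a relaxation of size $\sigma$ has $\LO(\bm c_\eta)\le(1-\eps)T$ for every $\eta$. By Lemma~\ref{lem:factor}, there are nonnegative $u_l$ and $v_l$ such that
\[
Z(\xi,\eta):=1-\eps-\frac1T\sum_{t=1}^T\mathbb I\big(\psi_0(GX_t(\zeta(\xi,\eta)))=y_t\big)=\sum_{l=0}^\sigma u_l(\xi)v_l(\eta).
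\]
Since $Z\le1$, we can rescale each nonzero term so that $u_l$ and $v_l$ take values in $[0,1]$.

Lemma~\ref{lem:density}(i) shows that $\E D=1$, and that each indicator in $Z$ has mean $1$ against $D$. Hence $\E[Z\cdot D(\zeta(\xi,\eta))]=-\eps$. On the other hand, we can apply Lemma~\ref{lem:rect} to each term and use $\sum_l\E[u_lv_l]=\E Z\le1$. This gives
\[
\eps\le W\delta+2W(\sigma+1)\,q^{-(\Delta-3\eps/4)m}.
\]
For large $F$ we have $W\delta\le\eps/2$, and so
\[
\sigma+1\ge\frac{\eps}{4W}\,q^{(\Delta-3\eps/4)m}=\Omega\big(F^{\Delta-3\eps/4}\big).
\]
Thus $\sigma>F^{\Delta-\eps}$ once $F$ is large enough. Every relaxation of size at most $F^{\Delta-\eps}$ therefore has $\LO(\bm c_\eta)>(1-\eps)T$ for some $\eta$. Together with \eqref{eq:opt}, this proves the theorem. \qed

\end{document}
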